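\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{braket}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\SetKwInput{Input}{Input}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\median}{median}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Quantum spectral approximation and leverage scores\\ at every precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

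\begin{abstract}
We determine, up to polylogarithmic factors, the number of quantum row queries needed for an $\eps$-spectral approximation of $A^TA$, where $A\in\R^{n\times d}$, $n\ge 4d\geq 8$ and $\eps\le 1/2$. It is
\[
\min\big\{n,\ \sqrt{nd}/\eps,\ \sqrt n\,d^{3/4}/\sqrt\eps\big\}.
\]
The $\tO(\sqrt{nd}/\eps)$ bound of Apers and Gribling can therefore be improved once $\eps\ll1/\sqrt d$, even if the output must consist of rescaled rows of $A$. For $s\le d$ prescribed leverage scores with relative error $\eps$, the complexity is $\sqrt{nd}+\min\{n,\sqrt{ns/\eps}\}$, and the cost for $s=d$ already buys query access to all $n$ scores. In particular, one leverage score can be found to relative error $1/d$ for the price of a constant-factor approximation. We also give tight query bounds for Schur complements and for the gradient of the volumetric barrier.

The algorithms keep a random sample of rows in superposition. Preparing a sample of $k$ rows takes $\tO(\sqrt{nk})$ queries, but reflecting about it takes only $\tO(\sqrt n)$. This lets us apply multivariate mean estimation to nonlinear statistics of the sample, such as a randomized Neumann series for $(A^TA)^{-1}$.
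\end{abstract}

\tableofcontents

\section{Introduction}

We study the task of approximating the Gram matrix $H=A^TA$ of a tall matrix $A\in\R^{n\times d}$, given quantum query access to its rows $a_1^T,\dots,a_n^T$. A matrix $\wt H$ is an \emph{$\eps$-spectral approximation} of $H$, written $\wt H\approx_\eps H$, if
\[
(1-\eps)H\preceq \wt H\preceq(1+\eps)H .
\]
Apers and Gribling~\cite{AG} showed that $\tO(\sqrt{nd}/\eps)$ row queries suffice to find one, whereas a classical algorithm needs $\Omega(n)$. Their algorithm supplies the Hessians in a quantum interior point method (IPM). At the same cost it gives $\eps$-multiplicative estimates of the \emph{leverage scores} $\sigma_i=a_i^TH^+a_i$.

For constant $\eps$ this bound is optimal. The factor $1/\eps$ is supported by a lower bound for graph sparsification~\cite{AdW}, but that bound requires $n\in O(d^2)$ and $\eps\in\Omega(1/\sqrt d)$; see \cite[Section~8.1]{AG}. The matrices in the IPM are much taller, and its gradients use leverage scores with error $1/\sqrt d$ or less. We therefore ask:
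\begin{center}
\emph{What does precision cost, and how does the cost depend on how much of $H$ we want to know?}
\end{center}
Table~\ref{tab:results} gives the answer. The whole matrix, the leverage scores and a single leverage score turn out to have three different complexities.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Task & Via \cite{AG} & This work (tight)\\ \hline
Spectral approximation of $H$ & $\sqrt{nd}/\eps$ & $\min\{\sqrt{nd}/\eps,\ \sqrt n\,d^{3/4}/\sqrt\eps\}$\\
Schur complement onto $s$ variables & $\sqrt{nd}/\eps$ & $\sqrt{nd}+\min\{\sqrt{ns}/\eps,\ \sqrt n\,s^{3/4}/\sqrt\eps\}$\\
$d$ leverage scores & $\sqrt{nd}/\eps$ & $\sqrt{nd/\eps}$\\
One leverage score & $\sqrt{nd}/\eps$ & $\sqrt{nd}+\sqrt{n/\eps}$\\
Gradient of the volumetric barrier & $\sqrt n\,d/\eps$ & $\sqrt n\,d^{3/4}/\sqrt\eps$
\end{tabular}
\caption{Quantum row queries, ignoring polylogarithmic factors and capped at $n$. Tightness is for $n\ge4d\ge8$ and $\eps\le1/2$. In the last line, $\eps\le1/12$ is an additive error in the norm of Section~\ref{sec:gradient}.}
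\label{tab:results}
\end{table}

Below we outline the algorithms, state the results and discuss earlier work.

\subsection{Quantum algorithms}

\subsubsection{Statistics of a row sample}

The algorithm of \cite{AG} draws $k=\tO(d/\eps^2)$ rows by Grover search, using $\tO(\sqrt{nk})$ queries, and returns the sample. We keep a smaller sample in superposition. Rows are included independently, so this superposition is a product state on $n$ registers. To reflect about a product state, it is enough to search for a register that deviates from its factor. This costs $\tO(\sqrt n)$ queries, whatever the value of $k$.

One sample is thus about as expensive as $\sqrt k$ steps of quantum mean estimation, and these steps are about as accurate as an average over $k$ samples. This applies to every statistic of the sample. Theorem~\ref{thm:mean} gives a vector-valued version in which the errors of different coordinates are independent.

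\subsubsection{Spectral approximation}

After preconditioning, a leverage score sample of $k$ rows gives an unbiased estimate of $H$ whose entries have total variance $O(d^2/k)$. Theorem~\ref{thm:mean} turns this into independent entrywise errors of size $d/k$, and so into spectral error $d^{3/2}/k$. The sample itself has spectral error about $\sqrt{d/k}$. The two rates cross at $k=d^2$, which is the threshold $\eps=1/\sqrt d$.

This estimate is not yet a combination of rows of $A$. We show that a leverage score sample of $k$ rows admits a nonnegative \emph{reweighting} with spectral error $\tO(d^{3/2}/k)$, and we use the estimate to find such a reweighting.

\subsubsection{The inverse}

Inverting a sampled matrix introduces a bias that mean estimation cannot remove. We instead use a Neumann series in which each factor comes from its own sample. Suppose that we care about the inverse only on an $s$-dimensional subspace. The variance of the series is then small if we oversample the rows that matter for this subspace. A short pilot computation identifies those rows, and the number of extra samples depends on $s$ and $\eps$ but only logarithmically on $d$.

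\subsection{Main results and discussion}

Throughout, $0<\eps\le1/2$, and all bounds count row queries. The first theorem returns the same kind of object as the algorithm of \cite{AG}.

\begin{theorem}[Spectral approximation]\label{thm:spectral}
Given query access to $A\in\R^{n\times d}$, a quantum algorithm returns with high probability a matrix $B$ of $\tO(\min\{d/\eps^2,d^2\})$ rescaled rows of $A$ such that $B^TB\approx_\eps A^TA$. It makes
\[
\tO\big(\min\{n,\ \sqrt{nd}/\eps,\ \sqrt n\,d^{3/4}/\sqrt\eps\}\big)
\]
row queries.
\end{theorem}

The second theorem concerns $S=V^TH^{-1}V$ for a known matrix $V$. If $V$ selects $s$ coordinates, then $S^{-1}$ is the Schur complement of $H$ onto them.

\begin{theorem}[The inverse on a subspace]\label{thm:inverse}
Assume query access to $A\in\R^{n\times d}$ of rank $d$. Let $V\in\R^{d\times s}$ be a known matrix of rank $s$, and put $S=V^T(A^TA)^{-1}V$.
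\begin{enumerate}
\item[(i)] With $\tO(\sqrt{nd}+\sqrt{ns/\eps})$ row queries, a quantum algorithm returns $O(\log n)$ matrices $P_t\in\R^{s\times s}$ such that, for each fixed $x\in\R^s$, with high probability
$\median_t\, x^TP_tx\approx_\eps x^TSx$.
\item[(ii)] With $\tO(\sqrt{nd}+\min\{\sqrt{ns}/\eps,\ \sqrt n\,s^{3/4}/\sqrt\eps\})$ row queries, a quantum algorithm returns with high probability a matrix $\wt S\approx_\eps S$.
\end{enumerate}
\end{theorem}

The $d-s$ eliminated variables thus contribute only the term $\sqrt{nd}$, however small $\eps$ is.

\begin{corollary}[Leverage scores and scalars]\label{cor:leverage}
The following can be obtained with high probability and relative error $\eps$.
\begin{enumerate}
\item[(a)] Query access to all leverage scores, at one row query per score, after $\tO(\sqrt{nd/\eps})$ row queries of preprocessing.
\item[(b)] Any $s\le d$ prescribed leverage scores, with $\tO(\sqrt{nd}+\sqrt{ns/\eps})$ row queries.
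\item[(c)] With $\tO(\sqrt{nd}+\sqrt{n/\eps})$ row queries: the residual $\min_x\|Ax-b\|^2$, if $[A\ b]$ has full column rank; and $\Tr(CH^{-1})$ for a known $C\succeq0$, if $A$ has full column rank.
\end{enumerate}
\end{corollary}

\paragraph{Lower bounds.}
Our lower bounds lose no logarithmic factors and place no upper limit on $n$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge4d\ge8$ and $1\le s\le d$, and fix $V\in\R^{d\times s}$ of rank $s$. A quantum algorithm that succeeds with probability at least $2/3$ on every $A\in\R^{n\times d}$ of rank $d$ needs
\begin{enumerate}
\item[(a)] $\Omega(\min\{n,\sqrt{nd}/\eps,\sqrt n\,d^{3/4}/\sqrt\eps\})$ row queries to output any matrix $\wt H\approx_\eps H$;
\item[(b)] $\Omega(\sqrt{nd}+\min\{n,\sqrt{ns}/\eps,\sqrt n\,s^{3/4}/\sqrt\eps\})$ row queries to output $\wt S\approx_\eps S$;
\item[(c)] $\Omega(\sqrt{nd}+\min\{n,\sqrt{ns/\eps}\})$ row queries to estimate the diagonal of $S$, or the leverage scores $\sigma_1,\dots,\sigma_s$, with relative error $\eps$.
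\end{enumerate}
\end{theorem}

\paragraph{Benchmark.}
Take $\eps=1/d$ and $n\ge d^3$. The method of \cite{AG} spends about $\sqrt n\,d^{3/2}$ queries on the matrix, on $d$ leverage scores, and on one leverage score alike. The optimal costs are $\sqrt n\,d^{5/4}$, $\sqrt n\,d$ and $\sqrt{nd}$, respectively.

For one score there is a simpler improvement. Compute $x=\wt H^{-1}a_i$ from a $\sqrt\eps$-spectral approximation, and then estimate $2a_i^Tx-\|Ax\|^2$ by quantum summation. This uses $\tO(\sqrt{nd/\eps})$ queries, so it still multiplies $d$ by $1/\eps$.

\paragraph{Interior point methods.}
Apers and Gribling ask for cheaper approximations of barrier gradients. For the volumetric barrier, Theorem~\ref{thm:gradient} lowers the cost at constant error from $\tO(\sqrt n\,d)$ to $\tO(\sqrt n\,d^{3/4})$, and shows that the new bound, capped at $n$, is tight. This concerns a single Newton step. We claim no new record for solving linear programs.

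\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{Time and memory.} Our results concern queries. The algorithms hold a whole row sample in superposition, whereas \cite{AG} needs only a classically writable QRAM. Can the query bounds be matched in time in that weaker model?
\item \textbf{Lewis weights.} Do $\tO(\sqrt{nd/\eps})$ row queries also suffice for $\ell_p$-Lewis weights with $p\approx\log n$?
\end{enumerate}

\subsection{Related work}

\paragraph{Quantum row sampling.}
Quantum spectral sparsification was introduced for graphs by Apers and de Wolf~\cite{AdW} and extended to matrices in \cite{AG}. It has since been applied to regression~\cite{SYZ,LJ}. Leverage scores have also been studied with block-encoded input~\cite{Shao}, where the cost depends on conditioning.

For $d=1$ our problem is to sum $n$ nonnegative numbers. Its complexity $\Theta(\min\{n,\sqrt{n/\eps}\})$ is known from van Apeldoorn, Gribling and Nieuwboer~\cite{AGN} and from Nayak and Wu~\cite{NW}. So the exponent of $\eps$ in fixed dimension is to be expected. Our contribution is the joint dependence on dimension and precision.

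\paragraph{Quantum mean estimation.}
Section~\ref{sec:mean} assembles several known ideas. The scalar estimator is that of Heinrich~\cite{Hei} and Montanaro~\cite{Mon}. The passage to vectors uses Jordan's algorithm~\cite{Jor}, as in Cornelissen, Hamoudi and Jerbi~\cite{CHJ}. Making entrywise errors unbiased and independent in order to gain in operator norm is an idea from the tomography algorithm of van Apeldoorn, Cornelissen, Gily\'en and Nannicini~\cite{ACGN}. Phase estimation with subgaussian errors appears in \cite{CGW}.

\paragraph{Quantum walks.}
That a superposition over subsets is cheaper to reflect about than to prepare underlies quantum walk search~\cite{Amb07,MNRS}. Le Gall and Ng~\cite{LN} use this for approximate counting. Our reflection handles sampling probabilities that depend on the unknown rows, and can be viewed as a commuting case of spectral gap amplification~\cite{SB}. The state preparation follows the annealing of \cite{WA}, with the alternating measurements of \cite{MW}.

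\paragraph{Classical sketching.}
Neumann series with independently sampled factors were used for Hessian inversion by Agarwal, Bullins and Hazan~\cite{ABH}. Our pilot computation gives a guarantee similar to that of $\ell_\infty$-accurate regression~\cite{PSW}. The reweighting is a regularized calibration estimator in the sense of survey sampling~\cite{DS}. For Laplacians, a quadratic gap in $1/\eps$ between preserving each quadratic form and preserving all of them is known for sketch \emph{size}~\cite{JS}. Our lower bound uses the fact that a spectral approximation of a low-degree graph reveals most of its edges, as in \cite{CKST}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_G=\sqrt{x^TGx}$. The notation $\approx_\eps$ is also used for scalars. A random variable $z$ is \emph{$\delta$-subgaussian} if $\E e^{tz}\le e^{t^2\delta^2/2}$ for all real $t$. The notation $\tO$ hides polylogarithmic factors. In the upper bounds we assume $d\le n$ and $\eps\ge1/n$, since otherwise we can afford to read all rows.

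\paragraph{With high probability.}
This means with failure probability at most $n^{-c}$, for any desired constant $c$. We fix $\ell=C\log n\geq 1$, where $C$ is large enough in terms of $c$ for all union bounds below.

\paragraph{Quantum query model.}
Rows are stored as finite bit strings, and a row query is the map $\ket i\ket z\mapsto\ket i\ket{z\oplus a_i}$. Operations that do not depend on the input are free.

\paragraph{Row sampling.}
Let $w_i\ge0$ be weights, where $w_i$ is a known function of $i$ and $a_i$. A \emph{sample with weights $w$} is the set $\{(i,a_i):\xi_i=1\}$, where the $\xi_i\in\{0,1\}$ are independent with means $p_i=\min\{1,w_i\}$. In our applications $w_i=0$ only for zero rows, which we omit from all sums. The variables $\chi_i=1-\xi_i/p_i$ vanish when $w_i\ge1$, and hence
\begin{equation}\label{eq:chi}
\E\chi_i=0,\qquad|\chi_i|\le1/w_i,\qquad\E\chi_i^2\le1/w_i .
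\end{equation}

\paragraph{Known results.}
Besides Grover search, the upper bounds use the following four results.

\begin{theorem}[{\cite[Theorem 3.1]{AG}}]\label{thm:AG}
With $\tO(\sqrt{nd}/\eps)$ row queries, a quantum algorithm returns with high probability a matrix $B$ of $\tO(d/\eps^2)$ rescaled rows of $A$ with $B^TB\approx_\eps A^TA$.
\end{theorem}

\begin{lemma}[{\cite[Claim 3]{AdW}}]\label{lem:sampling}
If $\sum_iw_i\le k$ and $k\ge1$, then a sample with weights $w$ can be drawn, with high probability, using $\tO(\sqrt{nk})$ row queries.
\end{lemma}

\begin{lemma}[{Amplitude estimation \cite[Theorem 12]{BHMT}}]\label{lem:AE}
Let $\Pi$ be a known projector and $a=\|\Pi\ket\Phi\|^2$. From one copy of $\ket\Phi$ and $O(T)$ controlled reflections about $\ket\Phi$, one can compute $\tilde a$ such that $|\tilde a-a|\le2\pi\sqrt a/T+\pi^2/T^2$ with probability at least $8/\pi^2$.
\end{lemma}

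\begin{lemma}[{Matrix Bernstein inequality, from \cite[Theorem 1.6]{Tro}}]\label{lem:bernstein}
Let $X_i$ be independent centered random matrices with at most $n^2$ rows and columns. Suppose that $\|X_i\|\le\alpha$, and that $\|\sum_i\E X_iX_i^T\|$ and $\|\sum_i\E X_i^TX_i\|$ are at most $v$. Then $\|\sum_iX_i\|\le\sqrt{v\ell}+\alpha\ell$, except with probability $2n^2e^{-\ell/2}$.
\end{lemma}

\paragraph{Preconditioning.}
Our algorithms first compute $Q\approx_{1/5}H$ by Theorem~\ref{thm:AG}, using $\tO(\sqrt{nd})$ queries. The matrices $Q$ and $H$ have the same range. By working in that range we may assume that $H$ is invertible. Put
\[
u_i=Q^{-1/2}a_i,\qquad M=\sum_iu_iu_i^T=Q^{-1/2}HQ^{-1/2},\qquad D=I-M .
\]
The eigenvalues of $M$ lie in $[5/6,5/4]$. In particular,
\begin{equation}\label{eq:white}
\tfrac12I\preceq M\preceq2I,\qquad\|D\|\le\tfrac14,\qquad\sum_i\|u_i\|^2\le2d .
\end{equation}
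To a sample we associate the matrices
\[
\wh M=\sum_i\frac{\xi_i}{p_i}u_iu_i^T,\qquad N=M-\wh M=\sum_i\chi_iu_iu_i^T,\qquad E=I-\wh M=D+N .
\]
Both $\wh M$ and $E$ can be computed from the sample without further queries.

\section{Quantum algorithm for statistics of a row sample}\label{sec:mean}

In this section we estimate the expectation of an arbitrary function of a sample.

\begin{theorem}[Statistics of a sample]\label{thm:mean}
Let $\sum_iw_i\le k$ with $k\ge1$. Let $F\in\R^m$ be a known function of a sample with weights $w$, and let $\mu=\E F$. Assume that $\E\|F-\mu\|^2\le\beta^2$, and that $k$, $\beta$ and an upper bound on $\|\mu\|_\infty$ are known. For every $\delta>0$ there is a quantum algorithm with
\[
\tO\big(\sqrt n\,(\sqrt k+\beta/\delta)\big)
\]
row queries whose output is within total variation distance $1/10$ of $\mu+z$, where the coordinates of $z$ are independent and $\delta$-subgaussian.
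\end{theorem}

Treating the sampler as a black box would cost $\sqrt{nk}\cdot\beta/\delta$. We first construct the reflection, then treat $m=1$, and finally treat general $m$.

\subsection{Reflecting about a sample}

Let $\theta_i\in[0,\pi/2]$ satisfy $\sin^2\theta_i=p_i$. Take $n$ registers, each holding either a row or a symbol $\bot$. For $t\in[0,1]$ define
\[
\ket{\psi_i^t}=\cos(t\theta_i)\ket\bot+\sin(t\theta_i)\ket{a_i},\qquad\ket{\Psi_t}=\bigotimes_{i=1}^n\ket{\psi_i^t}.
\]
The state $\ket{\Psi_0}$ is known, and measuring $\ket{\Psi_1}$ gives a sample with weights $w$.

\begin{lemma}[Reflection]\label{lem:reflect}
The controlled reflection about $\ket{\Psi_t}$ can be implemented with error $\eta$ using $O(\sqrt n\log(1/\eta))$ row queries.
\end{lemma}

\begin{proof}
Let $R_i$ act as $2\ket{\psi_i^t}\!\bra{\psi_i^t}-I$ on register $i$. The unitary $\mathcal O=\sum_i\ket i\!\bra i\otimes R_i$ costs two queries: load $a_i$ into a scratch register, apply $R_i$, and unload $a_i$. The same holds for its controlled version.

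The $R_i$ commute. For $y\in\{0,1\}^n$, let $\mathcal H_y$ be the subspace on which $R_i=(-1)^{y_i}$ for all $i$. These subspaces are orthogonal and span the whole space, and $\mathcal H_0$ is spanned by $\ket{\Psi_t}$. On $\mathcal H_y$, the unitary $\mathcal O$ leaves the $n$ registers alone and acts on the index as a phase query to $y$.

Use Grover search to compute the OR of $y$ with error probability $\eta^2/4$, flip the sign if the result is $1$, and undo the search. For each $y$ the ancillas end within distance $\eta$ of their initial state, multiplied by the correct sign. The circuit is block diagonal in $y$, so the same error bound holds for every input state. For the controlled reflection, control the sign flip.
\end{proof}

\begin{lemma}[Preparation]\label{lem:prepare}
Given exact controlled reflections about the states $\ket{\Psi_t}$, one can prepare $\ket{\Psi_1}$ with $O(\sqrt k)$ reflections in expectation.
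\end{lemma}

\begin{proof}
Increase $t$ from $0$ to $1$ in $K=\lceil2\sqrt k\rceil$ equal steps. Since $\theta_i^2\le\pi^2p_i/4$, consecutive states $\ket\Psi,\ket{\Psi'}$ have inner product
\[
\prod_i\cos(\theta_i/K)\ge1-\frac{\sum_i\theta_i^2}{2K^2}\ge1-\frac{\pi^2}{32}>\frac23 .
\]
Let $c>4/9$ be its square. One controlled reflection performs the two-outcome measurement that tests for the corresponding state. Starting from $\ket\Psi$, test for $\ket{\Psi'}$. As long as this fails, test for $\ket\Psi$ and then again for $\ket{\Psi'}$.

The state stays in the span of the two vectors. The first test succeeds with probability $c$, and each later pair of tests with probability $2c(1-c)$. Each of the $K$ steps therefore takes at most $1+1/c<4$ tests in expectation.
\end{proof}

\subsection{Scalar statistics}

\begin{lemma}\label{lem:scalar}
Let $f$ be a known real function of the sample. There is a quantum algorithm that always makes $\tO(\sqrt n(\sqrt k+\beta/\delta)\log(1/\eta))$ row queries and, if $\Var f\le\beta^2$, estimates $\E f$ to within $\delta$ with probability at least $1-\eta$.
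\end{lemma}

\begin{proof}
We follow \cite{Hei,Mon}, counting copies and reflections separately. Rescale so that $\beta=1$. We may assume $\delta\le1$.

Measure one copy of $\ket{\Psi_1}$ and let $f_0$ be the value of $f$. With probability at least $48/49$ we have $|f_0-\E f|\le7$, and then $\E(f-f_0)^2\le50$. Treating the positive and negative parts of $(f-f_0)/8$ separately, it remains to estimate $\E h$ for a function $h\ge0$ with $\E h^2\le1$.

Let $T=2^J$. Put $h_0=h\cdot1[h<1]$ and $h_j=h\cdot1[2^{j-1}\le h<2^j]$ for $1\le j\le J$. Values $h\ge T$ contribute at most $1/T$ to $\E h$. The number $b_j=2^{-j}\E h_j$ is at most $4^{1-j}$ by Markov's inequality.

A rotation that uses no queries maps $\ket{\Psi_1}\ket0$ to a state whose last qubit equals $1$ with probability $b_j$. With one copy and $O(T)$ reflections, Lemma~\ref{lem:AE} estimates $\E h_j=2^jb_j$ to within
\[
2^j\big(2\pi\,2^{1-j}/T+\pi^2/T^2\big)\le(4\pi+\pi^2)/T .
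\]
Take medians of $O(\log(J+1))$ runs, so that all estimates are this accurate with probability $19/20$. The total error is $O((J+1)/T)$, which is at most $\delta$ for some $T\in\tO(1/\delta)$.

We used $\tO(1)$ copies. By Lemma~\ref{lem:prepare}, the expected total number of reflections is $\tO(\sqrt k+1/\delta)$. Abort when twenty times this bound is exceeded. Implement each reflection by Lemma~\ref{lem:reflect}, with fresh ancillas and with errors summing to at most $1/20$. The result is correct with probability more than $3/4$, and a median of $O(\log(1/\eta))$ repetitions completes the proof.
\end{proof}

\subsection{Vector and matrix statistics}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Choose an integer $J$ so large that $\Lambda=2\pi\delta\sqrt J\ge4\|\mu\|_\infty$ and $2me^{-\pi^2J/8}\le1/100$. This choice does not affect the number of queries. Prepare $m$ copies of
\[
\sum_{j=-J}^J\phi_j\ket j,\qquad\phi_j=\binom{2J}{J+j}\binom{4J}{2J}^{-1/2}.
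\]
The distribution $(\phi_j^2)$ is a centered hypergeometric distribution with variance $J^2/(4J-1)\le J$.

\emph{Imprinting the mean as a phase.}
For $g\in\{-J,\dots,J\}^m$ let $f_g=\langle g,F\rangle/(\delta\sqrt J)$. If $g$ has the product distribution of the prepared state, then the average of $\Var f_g$ is at most $\beta^2/\delta^2$. Put $\eta=10^{-4}$. Outside a set of $g$ of probability $\eta$, we have $\Var f_g\le\beta^2/(\eta\delta^2)$.

Controlled on $g$, run Lemma~\ref{lem:scalar} on $f_g$ with this variance bound, error $\eta$ and failure probability $\eta$, deferring all measurements. Multiply by $e^{\ii\tilde f}$, where $\tilde f$ is the estimate, and run the estimator backwards. This takes the stated number of queries. Compare the result with the ideal state
\[
\bigotimes_{a=1}^m\Big(\sum_j\phi_je^{2\pi\ii j\mu_a/\Lambda}\ket j\Big)
\]
with clean ancillas. The squared distance is the average of $|e^{\ii\tilde f}-e^{\ii\E f_g}|^2$ over $g$ and $\tilde f$. This is at most $\eta^2+8\eta<0.03^2$.

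\emph{Reading the phase.}
For each $a$, draw $\omega\in[0,1)$ uniformly and independently. Multiply $\ket j$ by $e^{-2\pi\ii j\omega}$, apply the inverse Fourier transform modulo $2J+1$, and measure an outcome $b$. Let $y_a\in[-\frac12,\frac12)$ equal $\omega+b/(2J+1)$ modulo $1$, and output $\Lambda y_a$.

On the ideal state the $y_a$ are independent, and $y_a$ has density
\[
\Big|\sum_j\phi_je^{2\pi\ii j(\mu_a/\Lambda-y)}\Big|^2\ \propto\ \cos^{4J}\big(\pi(y-\mu_a/\Lambda)\big).
\]
So $y_a=\mu_a/\Lambda+x_a$ modulo $1$, where $x_a$ has density proportional to $\cos^{4J}(\pi x)$ on $[-\frac12,\frac12]$.

The function $\cos^{4J}(\pi x)e^{2J\pi^2x^2}$ is nonincreasing in $|x|$ on this interval, because $\tan t\ge t$ on $[0,\pi/2)$. Hence $|x_a|$ is stochastically dominated by the absolute value of a centered Gaussian of variance $1/(4\pi^2J)$. Since $x_a$ is symmetric, $z_a=\Lambda x_a$ is $\delta$-subgaussian. Moreover, $|x_a|<1/4$ for all $a$, except with probability $2me^{-\pi^2J/8}\le1/100$. In that case no coordinate wraps around, and the output is $\mu+z$. The total variation distance is thus at most $0.03+0.01$.
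\end{proof}

We use the theorem mostly in the following form.

\begin{corollary}[Matrix statistics]\label{cor:matrix}
In Theorem~\ref{thm:mean}, let $F\in\R^{s\times s}$ and $\E\|F-\mu\|_F^2\le\beta^2$. Let $\wt F_t$ be the outputs of $\Theta(\log n)$ independent runs.
\begin{enumerate}
\item[(i)] For each fixed $x$, with high probability $|\median_t x^T\wt F_tx-x^T\mu x|\le3\delta\|x\|^2$.
\item[(ii)] With high probability we can select $t$ such that $\|\wt F_t-\mu\|\le24\delta\sqrt s$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $Z$ has independent $\delta$-subgaussian entries, then $x^TZy$ is $\delta$-subgaussian for unit vectors $x,y$. Thus $\Pr[|x^TZx|>3\delta]\le2e^{-9/2}<1/10$.

The unit sphere has a $1/4$-net with at most $9^s$ points, and $\|Z\|$ is at most twice the maximum of $|x^TZy|$ over pairs of net points. Thus $\Pr[\|Z\|>8\delta\sqrt s]\le2\cdot81^se^{-8s}<1/10$.

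A single run therefore satisfies each of the two bounds with probability at least $4/5$, and with high probability a majority of the runs does. This proves (i). For (ii), select an output that is within $16\delta\sqrt s$ of a majority of the outputs.
\end{proof}

\section{Quantum algorithm for spectral approximation}\label{sec:spectral}

Here we prove Theorem~\ref{thm:spectral}. Algorithm~\ref{alg:spectral} estimates $M$ and then fits a nonnegative combination of sampled rows to the estimate.

\begin{algorithm}[ht]
\caption{High-precision spectral approximation}\label{alg:spectral}
\Input{query access to $A$, accuracy $\eps$}
precondition; set $\gamma=\eps/(200\,\ell\sqrt d)$ and $w_i=\|u_i\|^2/\gamma$\;
apply Corollary~\ref{cor:matrix}(ii) to $F=\wh M$ with $\delta=\gamma$, and call the result $\wt M$\;
draw two independent samples with weights $w$\;
find $c\ge0$, supported on these samples, with $\|\sum_ic_iu_iu_i^T-\wt M\|\le3\eps/8$\;
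\Return{the rows $\sqrt{c_i}\,a_i^T$}
\end{algorithm}

\subsection{Reweighting a sample}

The next lemma shows that line 4 has a solution. It is a purely classical statement.

\begin{lemma}[Reweighting]\label{lem:reweight}
Draw two independent samples $\xi,\xi'$ with weights $w_i=\|u_i\|^2/\gamma$. With high probability there is a vector $c\ge0$, supported on their union, such that
\[
\Big\|\sum_ic_iu_iu_i^T-M\Big\|\le9\gamma\ell\sqrt d .
\]
\end{lemma}

\begin{proof}
We cancel most of the error of each sample by perturbing the coefficients of the other. Work in the space of symmetric $d\times d$ matrices with the trace inner product. The matrices $\Phi_i=u_iu_i^T/\|u_i\|^2$ are unit vectors in this space. Write $\Phi\otimes\Phi$ for the operator $X\mapsto\langle\Phi,X\rangle\Phi$, and put
\[
\cT=\sum_i\|u_i\|^2\,\Phi_i\otimes\Phi_i,\qquad\cT'=\sum_i\frac{\xi_i'}{p_i}\|u_i\|^2\,\Phi_i\otimes\Phi_i,\qquad\rho=9\gamma\ell .
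\]

First consider the sample $\xi'$. With $\wt\Phi_i=(\cT+\rho)^{-1/2}\Phi_i$ we have
\[
(\cT+\rho)^{-1/2}(\cT-\cT')(\cT+\rho)^{-1/2}=\sum_i\chi_i'\|u_i\|^2\,\wt\Phi_i\otimes\wt\Phi_i .
\]
Here $\|\wt\Phi_i\|_F^2\le1/\rho$ and $\sum_i\|u_i\|^2\wt\Phi_i\otimes\wt\Phi_i\preceq I$. By \eqref{eq:chi}, Lemma~\ref{lem:bernstein} applies with $\alpha=v=\gamma/\rho$, and bounds the norm by $1/3+1/9<1/2$. Hence $\cT+\rho\preceq2(\cT'+\rho)$ with high probability. The operator $\cR=(\cT'+\rho)^{-1}$ then satisfies
\[
\cR\cT\cR\preceq2\cR\preceq(2/\rho)I .
\]

Condition on such a $\xi'$. Let $N=M-\wh M$ be the error of the sample $\xi$, and put
\[
\Theta=\cR N=\sum_i\chi_i\|u_i\|^2\,\cR\Phi_i .
\]
The summands are independent and centered, with Frobenius norm at most $\gamma/\rho$. For every symmetric $X$,
\[
\E\langle X,\Theta\rangle^2\le\gamma\langle X,\cR\cT\cR X\rangle\le(2\gamma/\rho)\|X\|_F^2 .
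\]
Summing over $X=(e_jx^T+xe_j^T)/2$ for $j\in[d]$ gives $\E\|\Theta x\|^2\le2d\gamma/\rho$ for each unit vector $x$. We apply Lemma~\ref{lem:bernstein} to the scalars $\langle\Phi_i,\Theta\rangle$ and to the matrix $\Theta$. With high probability,
\[
|\langle\Phi_i,\Theta\rangle|\le\frac{\sqrt2}3+\frac19<1\quad\text{for all }i,\qquad\|\Theta\|\le\frac{\sqrt{2d}}3+\frac19\le\sqrt d .
\]
The identity $N=(\cT'+\rho)\Theta$ reads
\[
M=\sum_i\frac{\xi_i+\xi_i'\langle\Phi_i,\Theta\rangle}{p_i}\,u_iu_i^T+\rho\Theta .
\]

Exchanging the two samples gives a matrix $\Theta'$ with the same bounds and the corresponding identity. Averaging the two identities gives coefficients
\[
c_i=\frac{\xi_i(1+\langle\Phi_i,\Theta'\rangle)+\xi_i'(1+\langle\Phi_i,\Theta\rangle)}{2p_i}\ge0
\]
with error $\rho\|\Theta+\Theta'\|/2\le\rho\sqrt d$.
\end{proof}

\subsection{Analysis of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
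Theorem~\ref{thm:AG} gives the bound $\tO(\sqrt{nd}/\eps)$, and after $n$ queries we can simulate any algorithm. It remains to analyze Algorithm~\ref{alg:spectral} for $\eps\le1/\sqrt d$.

By \eqref{eq:chi} and \eqref{eq:white},
\[
\sum_iw_i\le\frac{2d}\gamma,\qquad\E\|\wh M-M\|_F^2\le\sum_i\frac{\|u_i\|^4}{w_i}\le2\gamma d .
\]
So we may take $\sqrt k=\beta/\delta=\sqrt{2d/\gamma}$, and the entries of $M$ are at most $2$ in absolute value. Lines 2 and 3 make $\tO(\sqrt{nd/\gamma})=\tO(\sqrt n\,d^{3/4}/\sqrt\eps)$ queries.

With high probability $\|\wt M-M\|\le24\gamma\sqrt d\le\eps/8$. Also with high probability, Lemma~\ref{lem:reweight} gives a combination within $\eps/8$ of $M$. The semidefinite program in line 4 is then feasible, and solving it takes no queries. Any solution is within $\eps/2$ of $M\succeq I/2$, so $\sum_ic_ia_ia_i^T\approx_\eps H$.

Finally, by Carath\'eodory's theorem, we can reduce the support of $c$ to $d(d+1)/2\le\min\{d^2,d/\eps^2\}$ rows without changing this sum.
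\end{proof}

\section{Quantum algorithms for the inverse}\label{sec:inverse}

In this section we prove Theorem~\ref{thm:inverse} and Corollary~\ref{cor:leverage}. Write $Q^{-1/2}V=UR$, where $U$ has orthonormal columns and $R$ is invertible. Then $S=R^T(U^TM^{-1}U)R$ and $U^TM^{-1}U\succeq I/2$. Put
\[
L=\lceil\log_2(2/\eps)\rceil,\qquad S_L=\sum_{j=0}^LU^TD^jU .
\]
We have $\|M^{-1}-\sum_{j\le L}D^j\|\le4^{-L}\le\eps/8$. It therefore suffices to approximate $S_L$ to within $\eps/4$: on each fixed unit vector for part (i), and in operator norm for part (ii).

The three lemmas below use only that $U$ has at most $d$ columns, $\|U\|\le1$ and $\|U\|_F^2\le s$. They concern the iteration $Y_0=U$, $Y_j=E_jY_{j-1}$, where $E_j=D+N_j$ comes from a fresh sample. By induction,
\begin{equation}\label{eq:telescope}
Y_j-D^jU=\sum_{a=1}^jD^{j-a}N_aY_{a-1}.
\end{equation}

\subsection{Finding the relevant rows}

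To control the error \eqref{eq:telescope} on the columns of $U$, we will oversample rows for which some $\|U^TD^ju_i\|$ is large. The matrix $D$ is unknown, so we first estimate these numbers by running Algorithm~\ref{alg:power} with $q=0$.

\begin{algorithm}[ht]
\caption{Sampled power iteration}\label{alg:power}
\Input{matrix $U$, parameter $\gamma>0$, numbers $q_i\ge0$ computable from $a_i$}
set $Y_0=U$\;
\For{$j=1,\dots,L$}{
draw a sample with weights $w_i=8\ell\|u_i\|^2+(\|Y_{j-1}^Tu_i\|^2+q_i)/\gamma$\;
form $E_j$ from this sample and set $Y_j=E_jY_{j-1}$\;
}
\Return{$Y_0,\dots,Y_L$}
\end{algorithm}

\begin{lemma}\label{lem:power}
With high probability, Algorithm~\ref{alg:power} has the following properties for all $i\in[n]$ and $0\le j\le L$.
\begin{enumerate}
\item[(a)] $\|Y_j\|\le1$ and $\|Y_j\|_F^2\le s$. The algorithm makes $\tO(\sqrt{nk})$ row queries, where $k=d+(s+\sum_iq_i)/\gamma$.
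\item[(b)] $\|u_i^T(Y_j-D^jU)\|\le2L\sqrt{\gamma\ell}\,\|u_i\|$.
\item[(c)] $\|U^T(Y_j-D^jU)\|\le2L\sqrt{\gamma\ell}$, provided that $\gamma\ell\le1$ and
\begin{equation}\label{eq:q}
q_i\ge\|U^TD^ju_i\|^2\qquad\text{for all }i\in[n]\text{ and }0\le j\le L .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider round $a$. Condition on the earlier rounds and write $Y=Y_{a-1}$. Each part is an application of Lemma~\ref{lem:bernstein} together with \eqref{eq:chi} and \eqref{eq:white}.

(a) For $N_a=\sum_i\chi_iu_iu_i^T$ we can take $\alpha=1/(8\ell)$ and $v=1/(4\ell)$. Thus $\|N_a\|\le5/8$ and $\|E_a\|\le1$. The norm bounds follow by induction. The weights in each round then sum to at most $16\ell d+(2s+\sum_iq_i)/\gamma$, and Lemma~\ref{lem:sampling} gives the query bound.

(b) Fix a unit vector $x$ and write $x^TN_aY=\sum_i\chi_i(x^Tu_i)\,u_i^TY$. The inequality of arithmetic and geometric means gives $w_i\ge\sqrt{32\ell/\gamma}\,\|u_i\|\,\|Y^Tu_i\|$, so we can take $\alpha=\sqrt{\gamma/(32\ell)}$. Both variance terms are at most
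\[
\sum_i(x^Tu_i)^2\,\frac{\|Y^Tu_i\|^2}{w_i}\le\gamma\,x^TMx\le2\gamma .
\]
Hence $\|x^TN_aY\|\le2\sqrt{\gamma\ell}$. Apply this to the directions of the at most $nL$ fixed vectors $D^{j-a}u_i$, and sum over $a$ in \eqref{eq:telescope}.

(c) Let $X=D^{j-a}U$ and write $X^TN_aY=\sum_i\chi_i(X^Tu_i)(Y^Tu_i)^T$. By \eqref{eq:q}, we have $\gamma w_i\ge\|X^Tu_i\|^2+\|Y^Tu_i\|^2$. So we can take $\alpha=\gamma/2$. The two variance matrices are bounded by $\gamma X^TMX$ and $\gamma Y^TMY$, so we can take $v=2\gamma$. Hence $\|X^TN_aY\|\le\sqrt{2\gamma\ell}+\gamma\ell/2\le2\sqrt{\gamma\ell}$. Again sum over $a$.
\end{proof}

\begin{lemma}[Pilot run]\label{lem:pilot}
With $\tO(\sqrt{n(d+s/\gamma)})$ row queries we can find, with high probability, numbers $q_i$ that satisfy \eqref{eq:q} and $\sum_iq_i\in\tO(s+\gamma d)$. They are given as the values of an explicit quadratic form at the rows $a_i$.
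\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:power} with $q=0$, and then put
\[
q_i=2\sum_{j=0}^L\|Y_j^Tu_i\|^2+8L^2\gamma\ell\,\|u_i\|^2 .
\]
Lemma~\ref{lem:power}(b) gives \eqref{eq:q}. Lemma~\ref{lem:power}(a) gives $\sum_iq_i\le4(L+1)s+16L^2\gamma\ell d$.
\end{proof}

The uncertainty left by the pilot run enters $q_i$ as a term $\tO(\gamma)\|u_i\|^2$. After division by $\gamma$, this adds only $\tO(d)$ rows to a sample. This is why $d$ and $1/\eps$ separate in Theorem~\ref{thm:inverse}.

\subsection{An unbiased estimator}

Theorem~\ref{thm:mean} requires weights that are fixed in advance, so they cannot depend on $Y_{j-1}$. For a bound in Frobenius norm, the weights from the pilot run are enough.

\begin{lemma}\label{lem:variance}
Let $q$ satisfy \eqref{eq:q}. Let $E_1,\dots,E_L$ come from independent samples with weights $w_i=8\ell\|u_i\|^2+q_i/\gamma$, and put
\[
F=\sum_{j=0}^LU^TE_j\cdots E_1U .
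\]
Then $\E F=S_L$. Moreover, $\E\|F-S_L\|_F^2$ and $\Var(\Tr F)$ are both at most $2L^4\gamma s$.
\end{lemma}

\begin{proof}
The mean follows from independence. Put $Y_j=E_j\cdots E_1U$. Since
\[
\E E_j^2=D^2+\E N_j^2\preceq\Big(\frac1{16}+\frac1{4\ell}\Big)I\preceq I,
\]
we have $\E\|Y_j\|_F^2\le s$ by induction.

By \eqref{eq:telescope}, $F-S_L$ is a sum of at most $L^2$ terms $X^TN_aY_{a-1}$ with $X=D^{j-a}U$. The variables $\chi_i$ of round $a$ are centered, mutually independent, and independent of $Y_{a-1}$. Hence
\[
\E\|X^TN_aY_{a-1}\|_F^2\le\sum_i\frac{\|X^Tu_i\|^2}{w_i}\,\E\|Y_{a-1}^Tu_i\|^2\le\gamma\,\E\Tr(Y_{a-1}^TMY_{a-1})\le2\gamma s .
\]
By Cauchy--Schwarz, the same sum bounds the second moment of
\[
\Tr(X^TN_aY_{a-1})=\sum_i\chi_i\langle X^Tu_i,Y_{a-1}^Tu_i\rangle .
\]
The triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{Analysis of the algorithms}

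\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Given $\gamma$, compute $q$ by Lemma~\ref{lem:pilot} and consider the statistic $F$ of Lemma~\ref{lem:variance}. Its $L$ samples form a single sample from the matrix consisting of $L$ copies of $A$. The total weight is $k\in\tO(d+s/\gamma)$, and $\|S_L\|\le2$. Apply Corollary~\ref{cor:matrix} with $\beta=L^2\sqrt{2\gamma s}$ and $\delta=\gamma$. Since $\beta/\delta\in\tO(\sqrt{s/\gamma})$, the total number of queries is
\begin{equation}\label{eq:cost}
\tO\big(\sqrt{n(d+s/\gamma)}\big).
\end{equation}

With $\gamma=\eps/12$, Corollary~\ref{cor:matrix}(i) gives error $\eps/4$ on each fixed unit vector. This proves (i), with $P_t=R^T\wt F_tR$.

With $\gamma=\eps/(96\sqrt s)$, Corollary~\ref{cor:matrix}(ii) gives error $\eps/4$ in operator norm. This yields the bound $\tO(\sqrt{nd}+\sqrt n\,s^{3/4}/\sqrt\eps)$ in (ii).

For the other bound in (ii), take $\gamma=\eps^2/(64L^4\ell)$. Compute $q$ by Lemma~\ref{lem:pilot}, and run Algorithm~\ref{alg:power} a second time with this $q$. By Lemma~\ref{lem:power}(c), the matrix $\sum_jU^TY_j$ is within $2L^2\sqrt{\gamma\ell}=\eps/4$ of $S_L$. The cost is again \eqref{eq:cost}, which now equals $\tO(\sqrt{nd}+\sqrt{ns}/\eps)$.

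In both cases of (ii) we take the symmetric part $P$ of the estimate, which does not increase the error, and return $R^TPR$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leverage}]
For (a), apply Theorem~\ref{thm:inverse}(i) with $V=I$ and take a union bound over $x=a_1,\dots,a_n$. For (b), query the $s$ rows and let the columns of $V$ be a basis of their span.

For (c), the residual is the reciprocal of the last diagonal entry of $([A\ b]^T[A\ b])^{-1}$, so Theorem~\ref{thm:inverse} applies with $s=1$.

For the trace, assume $C\ne0$. Let $U=Q^{-1/2}C^{1/2}/\kappa$, where $\kappa=\|Q^{-1/2}C^{1/2}\|_F$. Then $\Tr(CH^{-1})=\kappa^2\Tr(U^TM^{-1}U)$. The last trace is at least $1/2$ and is within $\eps/8$ of $\Tr S_L$. Lemmas~\ref{lem:pilot} and~\ref{lem:variance} apply to $U$ with $s=1$ and $\gamma=\eps$. Lemma~\ref{lem:scalar}, with $f=\Tr F$ and $\delta=\eps/4$, then uses $\tO(\sqrt{n(d+1/\eps)})$ queries.
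\end{proof}

\section{The gradient of the volumetric barrier}\label{sec:gradient}

Fix an interior point of a polytope with $n$ constraints in $\R^d$. In this section, $A$ is the constraint matrix with each row divided by its slack at that point. A query to $A$ costs $O(1)$ queries to the constraints. The gradient of the volumetric barrier and the standard proxy for its Hessian are
\[
g=-\sum_i\sigma_ia_i,\qquad G=\sum_i\sigma_ia_ia_i^T .
\]
The true Hessian lies between $G$ and $5G$. The IPM of \cite[Section~7.2]{AG} uses an estimate with $\|\tilde g-g\|_{G^{-1}}\le\zeta$, which it computes with $\tO(\sqrt n\,d/\zeta)$ row queries.

\begin{theorem}[Volumetric gradient]\label{thm:gradient}
Let $A$ have rank $d$ and let $0<\zeta\le1/12$. A vector $\tilde g$ with $\|\tilde g-g\|_{G^{-1}}\le\zeta$ can be found with high probability using $\tO(\min\{n,\sqrt n\,d^{3/4}/\sqrt\zeta\})$ row queries. If $n\ge4d$, then every bounded-error quantum algorithm needs $\Omega(\min\{n,\sqrt n\,d^{3/4}/\sqrt\zeta\})$ row queries.
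\end{theorem}

We prove the lower bound in Section~\ref{sec:LB-gradient}.

\begin{proof}[Proof of the upper bound]
Use Corollary~\ref{cor:leverage}(a) with $\eps=\zeta/(2\sqrt d)$ to obtain estimates $\tilde\sigma_i$. For every $y$, Cauchy--Schwarz and $\sum_i\sigma_i=d$ give
\[
\Big|\sum_i(\tilde\sigma_i-\sigma_i)a_i^Ty\Big|\le\eps\sqrt d\,\|y\|_G .
\]
So replacing $\sigma_i$ by $\tilde\sigma_i$ changes $g$ by at most $\zeta/2$ in the $G^{-1}$-norm.

Compute $P\approx_{1/5}\sum_i\tilde\sigma_ia_ia_i^T$ by Theorem~\ref{thm:AG}, and note that $P\preceq2G$. For a sample with weights $\tilde\sigma_i/\gamma$, consider
\[
F=-\sum_i\frac{\xi_i}{p_i}\tilde\sigma_iP^{-1/2}a_i .
\]
The total weight is at most $2d/\gamma$. We also have $\|\E F\|\le2\sqrt d$ and
\[
\E\|F-\E F\|^2\le\gamma\sum_i\tilde\sigma_ia_i^TP^{-1}a_i\le2\gamma d .
\]

Theorem~\ref{thm:mean} with $\delta=\gamma$ uses $\tO(\sqrt{nd/\gamma})$ queries. Since $\E\|z\|^2\le\gamma^2d$, its Euclidean error is at most $4\gamma\sqrt d$ with probability at least $4/5$. The selection rule in the proof of Corollary~\ref{cor:matrix}(ii) gives an estimate $\wt F$ with error at most $12\gamma\sqrt d$ with high probability. Take $\gamma=\zeta/(36\sqrt d)$ and return $P^{1/2}\wt F$. The total error is at most $\zeta/2+\sqrt2\,\zeta/3<\zeta$.
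\end{proof}

\section{Lower bounds}\label{sec:LB}

All our reductions encode bit strings in $A$ so that each row depends on at most one bit. A row query then costs at most two bit queries. Unused rows are zero. The bounds that depend on the precision come from the following lemma, which we prove by the spectral adversary method~\cite{Amb02,BSS}.

\begin{lemma}[Many counting problems]\label{lem:counting}
Let $K,\tau\ge1$ and $m\ge2\tau$ be integers. Consider $K$ strings in $\{0,1\}^m$, where the $j$th has Hamming weight $\tau-1+b_j$ with $b_j\in\{0,1\}$. A quantum algorithm that, with probability at least $2/3$, outputs $b$ with at most $K/8$ errors needs $\Omega(K\sqrt{m\tau})$ queries.
\end{lemma}

\begin{proof}
Let $\Gamma_0$ be the adjacency matrix of the graph that joins strings of weights $\tau-1$ and $\tau$ at Hamming distance one. This graph is bipartite and biregular, so its largest eigenvalue is
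\[
\lambda=\|\Gamma_0\|=\sqrt{(m-\tau+1)\tau}\ge\sqrt{m\tau/2}.
\]
Let $v$ be a corresponding unit eigenvector. Let $\Gamma_j$ act as $\Gamma_0$ on the $j$th string, and put $\Gamma=\sum_j\Gamma_j$.

Run the algorithm with its input in the superposition $v^{\otimes K}$, and track the expectation $W$ of $\Gamma$. Initially $W=K\lambda$, and operations other than queries preserve $W$. A phase query to one input bit negates the entries of $\Gamma$ that flip this bit. These entries form a matching. Thus a query, also in superposition over positions, changes $W$ by at most $2$.

Let $e_j$ be the probability that the $j$th output is wrong in the final state. Split this state according to whether that output is right or wrong. The operator $\Gamma_j$ flips $b_j$ and leaves the output alone, so it exchanges the two subspaces. Its expectation is therefore at most $2\lambda\sqrt{e_j(1-e_j)}$.

The average of the $e_j$ is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. By concavity, the final value of $W$ is at most $K\lambda\sqrt{35}/6$. Since $\sqrt{35}<6$, the algorithm makes $\Omega(K\lambda)$ queries.
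\end{proof}

\subsection{Spectral approximation lower bound}

\begin{lemma}\label{lem:LB-spectral}
Let $n\ge4d\ge8$ and $\eps\le1/36$. Finding $\wt H$ with $\|\wt H-H\|\le2\eps\|H\|$, for $A$ of rank $d$, requires $\Omega(\min\{n,\sqrt{nd}/\eps,\sqrt n\,d^{3/4}/\sqrt\eps\})$ row queries.
\end{lemma}

\begin{proof}
Let $h=\lfloor d/2\rfloor$ and
\[
\Delta=\Big\lfloor\min\Big\{h,\ \frac1{(36\eps)^2},\ \frac n{4h}\Big\}\Big\rfloor,\qquad\tau=\Big\lfloor\min\Big\{\frac1{36\eps\sqrt\Delta},\ \frac n{4h\Delta}\Big\}\Big\rfloor .
\]
Both numbers are at least $1$. Considering which term attains the first minimum shows that
\begin{equation}\label{eq:params}
h\Delta\tau\in\Omega\big(\min\{n,\ d/\eps^2,\ d^{3/2}/\eps\}\big).
\end{equation}

Fix a simple $\Delta$-regular bipartite graph on $h+h$ of the $d$ coordinates. It has $K=h\Delta$ edges. Put $m=\lfloor n/(2K)\rfloor\ge2\tau$, and assign one string of Lemma~\ref{lem:counting} to each edge. The matrix $A$ contains the rows of $I_d$. For each edge $\{a,a'\}$ and each bit $z$ of its string, it also contains the row $z(e_a+e_{a'})^T$.

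If $\{a,a'\}$ is the $j$th edge, then $H_{aa'}=\tau-1+b_j$. The row sums of $H$ give $\|H\|\le1+2\Delta\tau\le3\Delta\tau$. The $h\times h$ block of $\wt H-H$ between the two sides therefore has squared Frobenius norm at most
\[
h(6\eps\Delta\tau)^2=36K\eps^2\Delta\tau^2\le K/36 .
\]
Rounding an entry gives the wrong bit only if its error is at least $1/2$. So we recover $b$ with at most $K/9$ errors. Lemma~\ref{lem:counting} gives the bound $\Omega(K\sqrt{m\tau})=\Omega(\sqrt{nh\Delta\tau})$, and \eqref{eq:params} completes the proof.
\end{proof}

\subsection{Leverage score lower bounds}

\begin{lemma}\label{lem:LB-diagonal}
Let $n\ge4d\ge4$ and $\eps\le1/36$. Suppose that the first $d$ rows of $A$ are those of $I_d$, so that their leverage scores form the diagonal of $H^{-1}$. Estimating these scores with relative error $\eps$ requires $\Omega(\min\{n,\sqrt{nd/\eps}\})$ row queries.
\end{lemma}

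\begin{proof}
Use Lemma~\ref{lem:counting} with $K=d$, $m=\lfloor n/(2d)\rfloor$ and $\tau=\lfloor\min\{m/2,1/(4\eps)\}\rfloor$. For each bit $z$ of the $j$th string, add the row $ze_j^T$. Then $\sigma_j=1/(\tau+b_j)$. Since $\eps(2\tau+1)<1$, the estimates determine $b$. The resulting bound is $\Omega(d\sqrt{m\tau})$, as claimed.
\end{proof}

Next we show that even a rough estimate of a single number costs $\sqrt{nd}$.

\begin{lemma}\label{lem:LB-single}
Let $n\ge4d\ge8$ and $v=e_1+e_d$. Deciding whether $v^TH^{-1}v\le1/4$ or $v^TH^{-1}v\ge4$ requires $\Omega(\sqrt{nd})$ row queries. So does deciding whether $\sigma_1\le1/5$ or $\sigma_1\ge4/5$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/(4d)\rfloor$. Take $d-1$ strings of length $2m$, each containing exactly one $1$. For each bit $z$ of the $j$th string, add the row $z\,d\,(e_{j+1}-e_j)^T$ if the bit lies in the first half, and the row $z\,d\,(e_{j+1}+e_j)^T$ otherwise. Also add the row $e_1^T$.

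The nonzero rows are then $e_1$ and $r_j=d(e_{j+1}-s_je_j)$ for $j<d$, where $s_j=\pm1$ records which half contains the $1$. They form a basis, and
\[
v=\Big(1+\prod_js_j\Big)e_1+\frac1d\sum_{j<d}\pm r_j .
\]
The number $v^TH^{-1}v$ is the sum of the squared coefficients, namely $(1+\prod_js_j)^2+(d-1)/d^2$. The first decision problem therefore reveals $\prod_js_j$.

We use Ambainis's bound~\cite{Amb02}. Suppose that a relation pairs inputs with different answers, and that every input has at least $\kappa$ partners. Let $l_{x,i}$ count the partners of $x$ that differ from it in position $i$. If $l_{x,i}l_{y,i}\le l$ whenever $x,y$ are partners with $x_i\ne y_i$, then $\Omega(\kappa/\sqrt l)$ queries are necessary.

Call two inputs partners if one arises from the other by moving a single $1$ to the other half of its string. Then $\kappa=(d-1)m$. If $x_i=1$ and $y_i=0$, then $l_{x,i}=m$ and $l_{y,i}=1$. The bound is $\Omega((d-1)\sqrt m)=\Omega(\sqrt{nd})$.

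For the second claim, use a spare zero row to insert $v^T$ as the first row. Its leverage score is $t/(1+t)$, where $t=v^TH^{-1}v$ is the value before the insertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $A$ by $AT$, for a known invertible matrix $T$, has the same effect on $S$ as replacing $V$ by $T^{-T}V$. So in each reduction we may choose $V$ freely among matrices of rank $s$.

Choose $v=e_1+e_d$ as the first column of $V$. For $\eps\le1/2$, each of the tasks then decides one of the two problems in Lemma~\ref{lem:LB-single}. This gives $\Omega(\sqrt{nd})$ in all cases, which settles the theorem for $\eps>1/36$.

Let $\eps\le1/36$. Part (a) follows from Lemma~\ref{lem:LB-spectral}. For (b) and (c), let $V$ select the first $s$ coordinates and take the block diagonal matrix $A=A'\oplus I_{d-s}$. Here $A'$ has $s$ columns and $n-d+s\ge\max\{n/2,4s\}$ rows, and $S=(A'^TA')^{-1}$.

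Lemma~\ref{lem:LB-diagonal}, applied to $A'$, gives (c). It also gives (b) for $s=1$. For $s\ge2$, note that $\wt S\approx_\eps S$ implies $\wt S^{-1}\approx_{2\eps}A'^TA'$. So Lemma~\ref{lem:LB-spectral}, applied to $A'$, gives (b).
\end{proof}

\subsection{Gradient lower bound}\label{sec:LB-gradient}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gradient}]
Use Lemma~\ref{lem:counting} with $K=d$, $m=\lfloor n/(2d)\rfloor$ and $\tau=\lfloor\min\{m/2,\sqrt d/(12\zeta)\}\rfloor\ge1$. For each $j$, include $\tau$ copies of the row $-e_j^T$, and the row $ze_j^T$ for each bit $z$ of the $j$th string. This is the rescaled constraint matrix of the polytope $Ax\ge-\mathbf 1$ at $x=0$.

Each nonzero row in direction $j$ has leverage score $1/(2\tau-1+b_j)$. Hence $G=I$ and $g_j=(1-b_j)/(2\tau-1)$. Rounding $\tilde g_j$ gives the wrong bit only if $|\tilde g_j-g_j|\ge1/(4\tau)$. This happens for at most $16\tau^2\zeta^2\le d/9$ indices. The number of queries is therefore
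\[
\Omega(d\sqrt{m\tau})=\Omega\big(\min\{n,\sqrt n\,d^{3/4}/\sqrt\zeta\}\big).\qedhere
\]
\end{proof}

\end{document}
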